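# The approximability of two-dimensional bin packing with small rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider packing rectangles, without rotation, into the minimum number of unit squares. It is shown that, unless P = NP, the best asymptotic ratio attainable in polynomial time is $1+\Theta(\min\{w,h\})$ for rectangles of width at most $w$ and height at most $h$, and $1+\Theta(\sqrt a)$ for rectangles of area at most $a$. Here $w,h,a\in(0,1]$ are fixed and the implied constants are absolute. In particular, the loss incurred by cutting a strip packing into bins is unavoidable up to a constant factor. The lower bounds hold for pieces whose dimensions are also bounded below. They hold unconditionally for methods which round the pieces up to a bounded number of types.

*Keywords:* Bin packing; Strip packing; Approximation algorithms; Hardness of approximation

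## 1. Introduction

Let $L$ be a list of $n$ rectangles, called *pieces*, with rational widths and heights in $(0,1]$. In two-dimensional bin packing the pieces must be placed, without rotation and with disjoint interiors, into as few unit squares as possible. We write $\mathrm{OPT}(L)$ for this minimum and $S(L)$ for the total area of $L$. The *type* of a piece is the pair formed by its width and height. An *enlargement* of $L$ is a list obtained by replacing each piece with one at least as wide and at least as high.

The *threshold* of a class of lists is the infimum of the numbers $\alpha$ for which some polynomial time algorithm $A$ and some constant $\beta$ satisfy

$$A(L)\le \alpha\,\mathrm{OPT}(L)+\beta \qquad (1)$$

throughout the class. Here $A(L)$ is the number of bins used by $A$. For the class of all lists, Bansal et al. [1] proved that the threshold exceeds 1 unless P = NP, and Chlebík and Chlebíková [3] obtained the explicit bound $1+1/2196$. Asymptotic ratios arbitrarily close to $3/2$ and to $1+\ln(3/2)$ were achieved by Jansen and Prädel [10] and by Bansal and Khan [2].

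Strip packing is easier. Fernandez de la Vega and Zissimopoulos [7] gave an asymptotic approximation scheme for pieces with dimensions bounded below, and Kenyon and Rémila [12] removed that restriction. The scheme of [7] rounds the pieces to a bounded number of types. It also uses the fact that a strip packing of pieces of height at most $h$ can be cut into bins of height 1 at the cost of a factor $1/(1-h)$. Its authors remarked that the rounding does not seem to carry over to bins.

Cutting a strip gives ratio $1+O(h)$ for bin packing, at the price of one layer of pieces in every bin. One might hope to do much better when the pieces are narrow as well. A bin holds about $1/h^2$ pieces of size about $h\times h$, so losing a bounded number of them would give ratio $1+O(h^2)$. Our main result says that a constant fraction of a whole layer must be lost.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $0<w,h\le1$, and consider the lists whose widths lie in $[w/20,w]$ and whose heights lie in $[h/20,h]$.*

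(i) *Unless P = NP, the threshold of this class is at least $1+c\min\{w,h\}$.*

(ii) *For every positive integer $N$ the class contains a list $L$ with $\mathrm{OPT}(L)=N$ such that every enlargement of $L$ with at most $N$ types needs at least $(1+c\min\{w,h\})N$ bins.*

Taking $w=h=\sqrt a$ gives a lower bound for pieces of area at most $a$. This class also contains long thin pieces in both directions, so cutting a strip no longer helps. The lower bound nevertheless has the right order.

**Theorem 2.** *For every fixed $a\in(0,1]$ there are a constant $\beta$ and a polynomial time algorithm which packs any list $L$ of pieces of area at most $a$ into at most $(1+25\sqrt a)\,\mathrm{OPT}(L)+\beta$ bins.*

**Corollary.** *Unless P = NP, the threshold is $1+\Theta(\min\{w,h\})$ for pieces of width at most $w$ and height at most $h$, and $1+\Theta(\sqrt a)$ for pieces of area at most $a$.*

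The reductions in [1,3] use large pieces, only a few of which fit in a bin. So does the example of [2], which shows that rounding to a bounded number of types can cost a factor $4/3$. We know of no earlier lower bound on the threshold for arbitrarily small pieces. Shrinking the known instances does not suffice, since a large bin lets many groups of pieces share their free space.

The closest predecessor of Theorem 2 is due to Khan and Sharma [13]. They obtain ratio $1+\varepsilon$ when every piece has a side of length at most $\delta$, and their analysis needs $\delta$ to be at most exponentially small in $1/\varepsilon$. Such pieces have area at most $\delta$. Hence $\delta=(\varepsilon/25)^2$ suffices by Theorem 2, while $\delta=O(\varepsilon)$ is necessary by Theorem 1 unless P = NP.

## 2. Proof of Theorem 1

As in [1], which builds on Woeginger [15], we encode a matching problem by perturbing widths and heights in opposite directions. The new ingredient is a supply of identical pieces which forces the perturbed pieces into many separate pockets of each bin. Apart from a number of exceptions proportional to the excess over the intended number of bins, every pocket must be filled with no slack in either direction.

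Section 2.1 gives the numerical problem from which we start. Section 2.2 describes the lists and their intended packing, and Section 2.3 analyses arbitrary packings. Lists are treated as multisets.

### 2.1. Reduction to zero-sum quintuples

An instance of three-dimensional matching consists of three disjoint sets of $q$ elements and a family of $p$ triples, each containing one element of every set. We assume that every element lies in some triple. Petrank [14] proved that there are constants $B$ and $\gamma_0>0$ for which the following two cases are NP-hard to distinguish, even when no element lies in more than $B$ triples:

- there are $q$ disjoint triples;
- there are at most $(1-\gamma_0)q$ disjoint triples.

**Proposition 2.1.** *There is $\gamma\in(0,1/2]$ such that, for each fixed positive integer $k$, it is NP-hard to distinguish the following cases for a list $X$ of $5p$ integers, where $k$ divides $p$:*

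(a) *$X$ can be partitioned into $p$ quintuples of sum zero;*

(b) *$X\cup(-X)$ contains at most $2(1-\gamma)p$ disjoint quintuples of sum zero.*

**Proof.** We adapt the classical reduction to 4-partition [9]. Taking $k$ disjoint copies of a matching instance, we may assume that $k$ divides $p$. Number the elements of each of the three sets from 1 to $q$.

Let $\tau_1,\dots,\tau_4$ be the unit vectors of $\mathbb Z^4$, and let $\tau_5=-(\tau_1+\dots+\tau_4)$. Let $e_1,e_2,e_3$ be the unit vectors of $\mathbb Z^3$, and let $(s_1,s_2,s_3)=(1,1,-2)$. Form the following vectors of $\mathbb Z^4\times\mathbb Z^3\times\mathbb Z$.

- If element $j$ of the $i$th set lies in $r$ triples, take one *marked* vector $(\tau_i,je_i,s_i)$ and $r-1$ *unmarked* vectors $(\tau_i,je_i,0)$.
- For each triple $(j_1,j_2,j_3)$, take $(\tau_4,-(j_1,j_2,j_3),0)$ and $(\tau_5,0,0)$.

There are $5p$ vectors. We obtain $X$ by reading their coordinates as signed digits in base $10q+1$. A signed sum of five of these integers vanishes exactly when the corresponding sum of vectors does.

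Consider a vanishing signed sum of five vectors, and let $n_i$ be the net coefficient of $\tau_i$. The five numbers $n_i$ are equal, their sum is odd, and $\sum|n_i|\le5$. Thus they all equal $1$ or all equal $-1$. So the five terms have the same sign, and each $\tau_i$ occurs once.

The remaining coordinates show that the quintuple consists of a triple, its three elements and a copy of $(\tau_5,0,0)$. They also show that the three elements are all marked or all unmarked.

In a family of disjoint zero-sum quintuples of $X$, the marked quintuples give disjoint triples, and at most $p-q$ quintuples are unmarked. In the negative case the family therefore has at most $p-\gamma_0q\le(1-\gamma_0/B)p$ members. The same holds in $-X$, which gives (b) with $\gamma=\min\{\gamma_0/B,1/2\}$.

In the positive case, use the marked vectors for the $q$ disjoint triples and the unmarked vectors for the other triples. This gives (a). □

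### 2.2. A packing with many pockets

By symmetry assume $h\le w$. Put

$$k=\lceil1/w\rceil,\qquad l=\lceil1/h\rceil,\qquad W=3k+1,\qquad H=6l+5,\qquad \eta=\frac1{2WH}.$$

Then $k\le l$, $W\le7/w$ and $H\le17/h$. For the rest of Section 2 we rescale the axes so that bins have width $W$ and height $H$.

A *block* is a piece of width 3 and height 6. For $|x|\le\eta$, the *tile with offset $x$* has width $2+x$ and height $1-x$. In the original scale, blocks and tiles have widths in $[w/20,w]$ and heights in $[h/20,h]$.

Let $p=kN$, and let $X$ be a list of $5p$ rationals in $[-\eta,\eta]$. The list $L(X)$ consists of $klN$ blocks and $10p$ tiles, whose offsets are the members of $X\cup(-X)$.

**Proposition 2.2.** *If $X$ can be partitioned into quintuples of sum zero, then $L(X)$ packs into $N$ bins.*

**Proof.** In each bin, for $0\le j<k$:

- stack $j$ blocks in $[3j+1,3j+4]\times[0,6j]$;
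- reserve the *pocket* $[3j,3j+4]\times[6j,6j+5]$;
- stack $l-j$ blocks in $[3j,3j+3]\times[6j+5,H]$.

Only the regions for consecutive indices $j$ and $j+1$ could overlap, and only between the abscissae $3j+3$ and $3j+4$. There the former lie below height $6j+5$ and the latter above height $6j+6$. We have thus packed all the blocks and left $p$ pockets of width 4 and height 5.

Assign one quintuple $x_1\ge\dots\ge x_5$ to each pocket, and put $y_i=x_1+\dots+x_i$. Then $y_i\ge0$ and $y_0=y_5=0$. In the coordinates of the pocket, place the tiles with offsets $x_i$ and $-x_i$ respectively at

$$[0,2+x_i]\times[i-1-y_{i-1},\,i-y_i]\quad\text{and}\quad[2+x_i,4]\times[i-1+y_{i-1},\,i+y_i].$$

The horizontal projections of the $i$th left tile and the $j$th right tile overlap only if $x_i>x_j$. In that case $i<j$, so $i-y_i\le j-1+y_{j-1}$ and the left tile lies below the right one. □

### 2.3. The structure of nearly optimal packings

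**Proposition 2.3.** *Suppose that an enlargement of $L(X)$, possibly $L(X)$ itself, is packed into $N+t$ bins. Then $t\ge0$, and there are at least $p-500kHt$ disjoint sets of ten tiles such that, in each set, no tile has been enlarged and the offsets form two quintuples of sum zero.*

**Proof.** We call $3\times6$ the *nominal* size of a block and $2\times1$ that of a tile. The *actual* size of a piece is its size after enlargement. Write the actual size of a tile with offset $x$ as $(2+u)\times(1+v)$, so that

$$u\ge x,\qquad v\ge-x. \qquad (2)$$

*Passing to a grid.* Within a bin, say that $P$ precedes $Q$ horizontally if the abscissa of the right side of $P$ is at most that of the left side of $Q$. This is a partial order. A chain has actual width at most $W$ and contains at most $W$ pieces. Its nominal width is an integer not exceeding $W+W\eta<W+1$, and is therefore at most $W$.

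Define the vertical order in the same way. A vertical chain contains at most $2H$ pieces and $2H\eta<1$, so its nominal height is at most $H$.

Give each piece its nominal size. Take as its abscissa the largest nominal width of a chain preceding it horizontally, and define its ordinate likewise. Any two pieces are comparable in at least one of the orders. The result is therefore a packing on the integer grid, with columns $0,\dots,3k$ and rows $0,\dots,H-1$. From now on positions refer to this packing.

Pieces meeting a common row are vertically incomparable, so they form a horizontal chain. Their actual widths therefore sum to at most $W$. The analogous statement holds for columns. Call a row or column *full* if all its cells are covered. Summing over tiles, we obtain

$$\sum u\le0\ \text{ in each full row},\qquad \sum v\le0\ \text{ in each full column}. \qquad (3)$$

*Rows.* A row meeting $b$ blocks and $g$ tiles satisfies $3b+2g\le3k+1$. Its *defect* $d=2k-2b-g$ therefore satisfies $3d\ge g-2$. Since $d$ is an integer, $d\ge0$. If $d=0$, then $g$ is even and $(b,g)$ is either $(k,0)$ or $(k-1,2)$.

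The sum of the defects over all bins is

$$D=2kH(N+t)-12klN-10kN=2kHt.$$

In particular $t\ge0$. At most $D$ rows have positive defect. Since $g\le2+3d$, these rows contain at most $5D$ tiles.

*Columns.* A *test column* is a column whose index is not divisible by 3. There are $2k$ in each bin. A block meets exactly two test columns, and a tile meets one or two. Let $e$ be the number of tiles meeting two. The test columns have $2kH(N+t)$ cells, of which $12klN+10kN+e$ are covered. Thus $D-e$ of their cells are empty, and the number $f$ of full test columns satisfies

$$f\ge2p-D+e.$$

Since $H\equiv5\pmod 6$, a full column meets either 5 tiles or at least 11. Call a test column *regular* if it is full and meets exactly 5 tiles. Let $z$ be the number of full test columns which are not regular.

There are $10p+e$ incidences between tiles and test columns. Hence $5f+6z\le10p+e$, which gives $z\le D$. So at most $2D$ test columns are irregular. The number of incidences involving them is

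$$10p+e-5(f-z)\le5D+5z\le10D.$$

Consequently at most $10D$ tiles meet no regular column.

In a regular column, the space below a tile is filled by blocks and at most four tiles. Such a tile cannot lie in a row whose index is congruent to 5 modulo 6. Call a row *exceptional* if its index is congruent to 5 modulo 6 and it contains a tile or has positive defect. There are at most $10D+D=11D$ exceptional rows.

*Adjacent tiles.* A row of defect zero which contains two tiles is full. The blocks to the left of both tiles start in columns congruent to 0 modulo 3. The blocks between the tiles start in columns congruent to 2.

Suppose that some block lies between the two tiles. One of the six rows met by this block has index congruent to 5 modulo 6. That row cannot contain $k$ blocks, because in a row with $k$ blocks each of them starts in a column congruent to 0 or 1 modulo 3. It is therefore exceptional.

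Thus every row of defect zero with two non-adjacent tiles is within distance 5 of an exceptional row. There are at most $121D$ such rows.

Call a tile *paired* if it lies in a row of defect zero whose two tiles are adjacent. These two tiles cover the columns $3j,\dots,3j+3$ for some $j$. By the preceding counts, at most $5D+242D=247D$ tiles are unpaired.

*Recovering the pockets.* A *shaft* is a pair of columns $3j+1,3j+2$ of a bin. There are at least $p$ shafts, and each tile meets exactly one. Discard every shaft which has an irregular column or meets an unpaired tile. At least $p-249D\ge p-500kHt$ shafts remain.

A remaining shaft meets ten tiles. They are all the tiles of five full rows, and also all the tiles of two full columns, with five in each column. By (3), we have $\sum u\le0$ and $\sum v\le0$ over these ten tiles. By (2), each of them satisfies $u+v\ge0$.

All these inequalities must therefore be equalities. Hence $u=x$ and $v=-x$ for each of the ten tiles, and the offsets in each of the two columns sum to zero. □

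### 2.4. End of the proof

Put $c=\gamma/8500$. For (i), take a list $X$ from Proposition 2.1, scale it into $[-\eta,\eta]$, and form $L(X)$. In case (a), Proposition 2.2 gives $\mathrm{OPT}(L(X))\le N$. In case (b), Proposition 2.3 shows that any packing into $N+t$ bins satisfies $p-500kHt\le(1-\gamma)p$. Thus

$$t\ge\frac{\gamma N}{500H}\ge chN.$$

An algorithm satisfying (1) with $\alpha<1+ch$ distinguishes the two cases once $N$ exceeds a constant. Smaller instances can be solved exhaustively. This proves (i).

For (ii), let $X$ consist of the quintuples

$$(r-3,\ r-2,\ r-1,\ r,\ 6-4r),\qquad r=4p+4,\ 4p+8,\ \dots,\ 8p,$$

again scaled into $[-\eta,\eta]$. Propositions 2.2 and 2.3 give $\mathrm{OPT}(L(X))=N$.

The members of $X$ have distinct non-zero absolute values, so the $10p$ tiles have distinct types. An enlargement with at most $N\le p$ types therefore leaves at most $p$ tiles unchanged. If it packs into $N+t$ bins, Proposition 2.3 gives $10(p-500kHt)\le p$. Hence $t\ge0.9N/(500H)\ge chN$. □

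## 3. Proof of Theorem 2

We follow the plan of Jansen and Prädel [10]: free a strip along one side of each bin, then stretch in one direction and group in the other. The new step is to bound the area which must be removed to free the strip.

We use two standard properties of the Next-Fit Decreasing-Height algorithm of Coffman et al. [4]. The first follows by packing the pieces into a strip of height at most $2S(L)+1$ and distributing the levels among bins by Next-Fit. For the second, see also [13, Lemma 2].

**Proposition 3.1.** *The following packings can be found in polynomial time.*

(i) *Any list $L$ packs into at most $4S(L)+3$ bins.*

(ii) *For $0<\lambda<1$, pieces of width at most $\lambda u$ and height at most $\lambda v$ pack into a $u\times v$ rectangle if their total area is at most $(1-\lambda)^2uv$.*

We also need the resource augmentation lemma of Gálvez et al. [8] (see also [11, Lemma 7 and Definition 9]), with profits equal to areas.

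**Proposition 3.2.** *For every $\varepsilon>0$ there is an integer $K$ with the following property. From any list which packs into a $u\times v$ rectangle, one can remove at most a fraction $\varepsilon$ of the area so that the rest packs into at most $K$ disjoint rectangular containers inside a $u\times(1+\varepsilon)v$ rectangle. Each container is of one of three kinds:*

- *a stack, whose pieces lie one above another;*
- *a row, whose pieces lie side by side;*
- *an area container, whose pieces have at most $\varepsilon$ times its width and at most $\varepsilon$ times its height.*

### 3.1. Freeing a strip

The next proof compares a horizontal flow with a vertical one, in the spirit of extremal length arguments for networks [5]. Distances are measured in the maximum norm.

**Proposition 3.3.** *Let pieces of area at most $a$ be packed in the unit square, and let $\sigma=a/48$. One can remove pieces of total area at most $6\sqrt a$ so that the rest packs into a $(1-\sigma)\times1$ or a $1\times(1-\sigma)$ rectangle.*

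**Proof.** A *horizontal sequence* is a sequence of pieces in which each lies to the left of the next and consecutive pieces have overlapping vertical projections. It is a *horizontal crossing* if all its gaps are at most $\sigma$, including the gaps to the left and right sides of the square. Define vertical crossings symmetrically.

A horizontal sequence of total width greater than $1-\sigma$ is a crossing. Therefore, if we remove a set of pieces meeting all horizontal crossings, the remaining pieces can be slid to the left into width $1-\sigma$. Let $F$ be the least area of such a set, and let $G$ be the corresponding quantity for vertical crossings. It suffices to prove that $FG\le36a$.

Horizontal crossings are the source-to-sink paths of a directed graph on the pieces. Give each piece $P$ the capacity $S(P)$, its area. By the max-flow min-cut theorem, the horizontal crossings can be given non-negative weights of total $F$ so that those containing $P$ have total weight at most $S(P)$. Weight the vertical crossings in the same way, with total $G$.

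The $\sigma$-neighbourhood of a horizontal crossing connects the left and right sides within the square. That of a vertical crossing connects the top and bottom. These neighbourhoods intersect, so the two crossings contain pieces $P$ and $Q$, possibly equal, at distance at most $2\sigma$. Summing over pairs of crossings gives

$$FG\le\sum_{(P,Q):\ \mathrm{dist}(P,Q)\le2\sigma}S(P)S(Q). \qquad (4)$$

In every pair occurring in (4), one piece has a corner within distance $2\sigma$ of the other. This is clear if $P=Q$. Otherwise the pieces are separated by an axis-parallel line, say a vertical one. An endpoint of one of their vertical projections is within $2\sigma$ of the other projection, and we take the corner at that height facing the line.

Now fix a point, and consider the pieces meeting the square of side $4\sigma$ centred there. Those of height at most $4\sigma$ lie in a band of height $12\sigma$, so their area is at most $12\sigma$. The same holds for those of width at most $4\sigma$. Each of the others contains in its interior a corner of a slightly larger concentric square in general position, so there are at most four of them. The total area is at most $4a+24\sigma=9a/2$.

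Applying this to the four corners of each piece, we obtain from (4)

$$FG\le2\sum_PS(P)\cdot4\cdot\frac{9a}2\le36a.\qquad\square$$

### 3.2. Reduction to a bounded number of distinct boxes

Let $\varepsilon=1/\lceil96/a\rceil$, so that $\varepsilon\le\sigma/2$, and take $K$ from Proposition 3.2. Put

$$\mu=\varepsilon/K,\qquad M=K+K/\mu,\qquad R=8M/\varepsilon,\qquad m=RM/\varepsilon.$$

These constants depend only on $a$. A *box* is a $u\times v$ rectangle of one of the four kinds below. It *accepts* a set of pieces if each piece is eligible and the set respects the capacity.

| Kind | Eligible pieces | Capacity |
|---|---|---|
| single | width $\le u$, height $\le v$ | one piece |
| stack | width $\le u$, height $\le\mu$ | total height $\le v$ |
| row | width $\le\mu$, height $\le v$ | total width $\le u$ |
| area | width $\le2\varepsilon u$, height $\le2\varepsilon v$ | total area $\le uv$ |

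Enlarging a box preserves acceptance. The type of a box consists of its kind and its dimensions. A *pattern* is a multiset of at most $M$ boxes which fits in a bin and contains at most $K$ boxes that are not singles. Let $\Sigma$ consist of the dimensions of the pieces of $L$ and the multiples of $\mu$ and of $\varepsilon/M$ in $(0,1]$.

**Proposition 3.4.** *If all pieces of $L$ have area at most $a$, there is a collection of at most $(1+\varepsilon)\mathrm{OPT}(L)+R$ patterns such that:*

(i) *its boxes have at most $m$ types, with dimensions in $\Sigma$;*

(ii) *after removing pieces of total area at most $(6\sqrt a+4\varepsilon)\mathrm{OPT}(L)$, the rest of $L$ can be distributed among the boxes so that each box accepts its pieces.*

**Proof.** Apply Proposition 3.3 to each bin of an optimal packing. We describe the treatment of a bin whose remaining pieces fit in height $1-\sigma$. For the other bins, interchange widths and heights throughout.

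By Proposition 3.2, removing a further area of at most $\varepsilon$ leaves at most $K$ containers. They fit in height $(1+\varepsilon)(1-\sigma)\le1-\varepsilon$.

Reorder each stack so that its pieces of height greater than $\mu$ come first. Give each of these a single box of its own size, and keep the others as one stack. Treat rows symmetrically. The bin now holds at most $M$ containers, at most $K$ of which are not singles.

We next bring all dimensions into $\Sigma$.

- Shrink each stack to the width of its widest piece, and round its height down to a multiple of $\mu$. Restoring its capacity constraint costs area at most $2\mu$. Treat rows symmetrically.
- Discard any area container with a side less than $\mu$, at a cost of at most $\mu$.
- For any other area container, of size $u\times v$, round both sides down to multiples of $\mu$. Each side is at worst halved, so its pieces are eligible. Restoring its capacity constraint costs area at most $2\mu+\varepsilon^2uv$.

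These changes cost at most $2\mu K+\varepsilon^2\le3\varepsilon$ per bin, which gives (ii).

Round the height of every box up to a multiple of $\varepsilon/M$. A vertical sequence of boxes grows by at most $\varepsilon$, so the boxes still fit in the bin.

Finally, we apply the grouping of Fernandez de la Vega and Lueker [6]. Divide the boxes of all bins into at most $R$ families, according to the direction of stretching, the kind, and the stretched dimension. Consider a family of $r$ boxes with a common stretched height. Sort it by non-increasing width, and cut it into at most $M/\varepsilon$ groups of $\lceil\varepsilon r/M\rceil$ boxes, the last possibly smaller.

Enlarge each box to the greatest width in its group. Each box of the first group receives a new bin. Each other box moves, with its contents, to the former position of a distinct box of the preceding group.

At most $m$ types remain, and each bin still holds a pattern. There are at most $M\,\mathrm{OPT}(L)$ boxes in all, so at most $\varepsilon\,\mathrm{OPT}(L)+R$ bins were added. □

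### 3.3. End of the proof

The algorithm tries every set of at most $m$ box types with dimensions in $\Sigma$. For each set it lists the patterns by exhaustive search over the relative positions of at most $M$ boxes. It then tries every choice of pattern multiplicities between 0 and $2n+R$. The number of patterns is bounded, so there are polynomially many trials.

In each trial we solve a linear program. Every piece is divided fractionally among the box types for which it is eligible and a rejected class. For each type, one constraint bounds its load by the total capacity of its boxes. We minimize the rejected area.

The program has $n$ equations and at most $m$ further constraints besides non-negativity. An optimal vertex therefore splits at most $m$ pieces. Give each split piece its own bin.

The pieces assigned to singles can be packed directly. For every other type, load the boxes one at a time. When a piece first makes the load exceed the capacity, reject it and pass to the next box. Each box closed in this way accounts for more than its capacity, so the boxes suffice.

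A stack or row loses area at most $\mu$. An area box of size $u\times v$ loses at most $4\varepsilon^2uv$. Rejecting at most $4\varepsilon uv$ more makes Proposition 3.1(ii) applicable to it with $\lambda=2\varepsilon$. The total loss is at most $K\mu+5\varepsilon=6\varepsilon$ per pattern. Pack all rejected pieces by Proposition 3.1(i), and output the best packing over all trials.

One trial uses the collection of Proposition 3.4, which has $T\le(1+\varepsilon)\mathrm{OPT}(L)+R$ patterns. The number of bins in that trial is at most

$$T+m+4\big((6\sqrt a+4\varepsilon)\mathrm{OPT}(L)+6\varepsilon T\big)+3\le(1+24\sqrt a+42\varepsilon)\mathrm{OPT}(L)+\beta,$$

where $\beta$ depends only on $a$. Since $42\varepsilon\le\sqrt a$, Theorem 2 follows. □

**Proof of the corollary.** Both lower bounds follow from Theorem 1(i), and the upper bound for areas is Theorem 2. For the other upper bound, assume by symmetry that $h\le w$.

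If $h>1/2$, Proposition 3.1(i) gives ratio $4\le1+6h$. Otherwise, for any fixed $\varepsilon>0$, the scheme of [12] packs $L$ into a strip of width 1 and height at most $(1+\varepsilon)\mathrm{OPT}(L)+O(1/\varepsilon^2)$. As in [7], put into the $j$th bin the pieces whose lower sides lie at a height in $[(j-1)(1-h),\,j(1-h))$. The threshold is therefore at most $1/(1-h)\le1+2h$. □

## 4. Summary and conclusions

Assuming P ≠ NP, we have determined up to a constant factor the relative error needed to pack small rectangles into bins in polynomial time, whether smallness is measured by the two sides or by the area. In particular, the strip-packing scheme of [7] has no counterpart for bins of any fixed height, however tall. Three questions remain.

- We have not tried to optimize the constants, and $c$ is very small. For pieces of height at most $h$, is the threshold $1+(1+o(1))h$ as $h\to0$, or can the cutting of a strip be improved by a constant factor?
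- For pieces having a side of length at most $\delta$, our results place the threshold between $1+c\delta$ (unless P = NP) and $1+25\sqrt\delta$. What is the correct exponent of $\delta$?
- Proposition 2.3 depends on the fixed orientation of the pieces. Does the lower bound hold for $w=h$ when rotations by $90^\circ$ are allowed?
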